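# THE DETECTION LIMIT FOR AN OMITTED FACTOR UNDER ENDOGENOUS DELISTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak an omitted factor can be and still be detected in a panel of $n$ stocks and $T=o(n)$ dates when stocks leave endogenously. Exit may depend in an unknown way on past returns and on the stock's loadings, with probability at most $p=O(1/T)$ per date. The errors are martingale differences, independent across known blocks of bounded size. The omitted factors are bounded and i.i.d., and no loading dominates. The minimax order of the mean squared loading is
$$(nT)^{-1/2}+\big(p/(n\sqrt T)\big)^{2/5}+p^2 .$$
This holds for all such $n$ without observable regressors, and for $n=O(T^{8/3})$ with exogenous regressors and stock-specific coefficients. The lower bound uses a delisting rule that has no foresight and looks completely random in the data. The upper bound is attained by a penalized sum of squared short-lag residual covariances. If exit may anticipate returns, a factor of strength $1/T$ can be concealed exactly, whatever the number of stocks.

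*JEL Classification:* C12, C23, C24, C52, C58, G12.

*Keywords:* unbalanced panel, weak factor, survivorship bias, model selection, minimax lower bound.

## 1 Introduction

A linear asset pricing model is usually checked by searching its residuals for a common factor. Gagliardini, Ossola and Scaillet (2019, GOS) do so in unbalanced panels of individual stocks. They compare the largest eigenvalue of the residual covariance matrix with a penalty in the style of Bai and Ng (2002). Their result has two limits. First, when $n$ is much larger than $T$, the criterion finds loadings of size $T^{-c}$ if $c<1/2$ and misses them if $c>1/2$, so additional stocks do not help. Second, the observation pattern must be independent of the errors (their Assumption A.7). Yet firms are delisted for reasons related to their returns, and survival distorts return dynamics (Brown, Goetzmann and Ross (1995)). We ask how far both limits can be relaxed at once.

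For complete panels with spherical Gaussian errors, a mean squared loading of order $(nT)^{-1/2}$ is the detection boundary (Onatski, Moreira and Hallin (2013), Cai and Ma (2013)). Fortin, Gagliardini and Scaillet (2023) test for the number of factors with fixed $T$, and Spector et al. (2024) give an exact permutation test. The literature on incomplete panels allows rich observation patterns but keeps them independent of the idiosyncratic errors (Bai and Ng (2021), Xiong and Pelger (2023), Zeng, Zeng and Zhu (2026)). Dropout driven by latent unit effects is classical in parametric longitudinal models (Wu and Carroll (1988), Little (1995)). The closest minimax results are those of Ma et al. (2024) and Verchand et al. (2026). They estimate means and covariances when an observation can be removed because of its own value. In our main model, no return influences whether it is itself observed. We are not aware of an earlier detection boundary for this case.

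We show that endogenous exit changes the exponent of the boundary. Let $n=T^\gamma$ with $1<\gamma\le 8/3$, let loadings have size $T^{-c}$, and let the exit probability be at most of order $1/T$ per date. Under the assumptions of Section 2, the critical value of $c$ is
$$c=\frac{2\gamma+3}{10}.$$
It lies strictly between the value $1/2$ reached by GOS and the value $(\gamma+1)/4$ for a panel without exit. Below it, a simple criterion selects the right model uniformly over exit rules. Above it, no procedure beats a coin toss asymptotically, even with i.i.d. Gaussian errors.

The mechanism is as follows. A factor of strength $\rho$ is visible because the past returns of a stock are informative about its loading. Selective exit can erase this information among survivors within about $\rho/p^2$ dates, but not faster. Only covariances at shorter lags remain usable, and their number determines the boundary.

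Section 2 sets up the model. Section 3 gives the criterion and Section 4 the matching lower bound. Section 5 treats exit rules with unbounded hazard or with foresight. Appendix 1 lists regularity conditions, and Appendix 2 contains all proofs.

## 2 Factor model with endogenous exit

The excess returns of stocks $i=1,\dots,n$ at dates $t=1,\dots,T$ satisfy
$$R_{i,t}=x_{i,t}'\beta_i+\theta_i'h_t+u_{i,t}.\tag{1}$$
The regressors $x_{i,t}\in\mathbb R^d$ are nonrandom and known at all dates, as when we condition on observable factors. The coefficients $\beta_i$ are unrestricted, and $d=0$ means that there are no regressors. The factors $h_t\in\mathbb R^m$ and the nonrandom loadings $\theta_i$ are unobservable. The dimensions $d$ and $m$ are fixed. We measure factor strength by
$$\rho=\frac1n\sum_i\|\theta_i\|^2 .$$

Stock $i$ is listed from date 1 to a random date $T_i\le T$. We observe $T_i$ and the returns for which $I_{i,t}=\mathbf 1\{t\le T_i\}$ equals one. Let $H=(h_1,\dots,h_T)'$, and let $\mathcal F_{i,t}$ be generated by $H$ and $(u_{i,s},I_{i,s})_{s\le t}$. Throughout, $M\ge25$ is a fixed constant.

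**Assumption 1.** *For all $i$ and $t$: (i) $E[u_{i,t}\mid\mathcal F_{i,t-1},I_{i,t}]=0$; (ii) $P(T_i=t\mid\mathcal F_{i,t})\le p$ if $t<T$.*

Part (i) says that errors are unpredictable and that the listing decision does not foresee them. Part (ii) bounds the hazard. The exit rule is otherwise arbitrary. It may differ across stocks and depend on $\theta_i$, $\beta_i$, the factors, and all returns up to the last recorded one.

**Assumption 2.** *The $h_t$ are i.i.d. with $E[h_t]=0$, $E[h_th_t']=I_m$ and $\|h_t\|\le M$. The loadings satisfy $\max_i\|\theta_i\|^2\le M\rho$.*

The condition on loadings covers the specification $\theta_i=\bar\theta_i/T^c$ in Section 3 of GOS, with bounded $\bar\theta_i$ whose mean square is bounded away from zero.

**Assumption 3.** *We have $T\to\infty$, $T/n\to0$ and $0\le p\le M/T$.*

Each stock then survives the whole sample with probability bounded away from zero, in line with Assumption A.9 of GOS.

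We call an *economy* a choice of parameters and distributions that satisfies Assumptions 1, 2 and A.1–A.3. The rival models are
$$\mathcal M_1:\ \text{economies with }\rho=0,\qquad \mathcal M_2(\underline\rho):\ \text{economies with }\rho\ge\underline\rho .$$
We show that the boundary between them is
$$\rho_{n,T}=\frac1{\sqrt{nT}}+\Big(\frac p{n\sqrt T}\Big)^{2/5}+p^2.\tag{2}$$
Under Assumption 3, $\rho_{n,T}=o(1/T)$.

## 3 Diagnostic criterion

Choose a sequence $\omega\to\infty$ with $\omega^2\rho_{n,T}\le1/T$. It may diverge arbitrarily slowly. Define a window length and a penalty by
$$\ell=\Big\lfloor\min\Big\{\frac{\omega\rho_{n,T}}{p^2},\ \frac T{4(d+1)}\Big\}\Big\rfloor,\qquad g(n,T)=\omega\,\rho_{n,T}^2\,T\ell,\tag{3}$$
where the first term of the minimum is infinite if $p=0$.

Let $\hat\beta_i$ be the OLS estimator on the first $T_0=\lceil T/2\rceil$ dates. Split the later dates into consecutive *cells* of $d+1$ dates. Group the cells into $W$ consecutive *windows* of $\ell$ cells, and discard any remainder. Then $W\ell$ is of order $T$.

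For cell $k$, let $\Pi_{i,k}$ project $\mathbb R^{d+1}$ onto the orthogonal complement of the regressors of stock $i$ in that cell. We apply it to the zero-filled residuals:
$$y_{i,k}=\Pi_{i,k}\big(I_{i,t}(R_{i,t}-x_{i,t}'\hat\beta_i)\big)_{t\in k}.$$
This vector is observable, since it vanishes when $T_i\le T_0$. Let the vector $A_i$ stack the entries of $y_{i,j}y_{i,k}'$ over all pairs of cells $j<k$ in the same window. For each block $B$ of Assumption A.1, put $A_B=\sum_{i\in B}A_i$. The criterion is
$$\xi=\frac1{n^2}\Big(\Big\|\sum_BA_B\Big\|^2-\sum_B\|A_B\|^2\Big)-g(n,T).\tag{4}$$

**Proposition 1.** *Model selection rule: choose $\mathcal M_2$ if $\xi>0$ and $\mathcal M_1$ otherwise. Let Assumption 3 hold, and let either $d=0$ or $n=O(T^{8/3})$. Then (a) $P(\xi<0)\to1$ uniformly over $\mathcal M_1$, and (b) $P(\xi>0)\to1$ uniformly over $\mathcal M_2(\omega^2\rho_{n,T})$.*

The criterion costs $O(nT\ell)$ operations. It uses the bound $p$ but no model of exit. Its first term is a U-statistic of the kind used by Chen, Zhang and Zhong (2010) and, with banding, by Butucea and Zgheib (2016). Residualizing on small pieces of a panel also appears in Spector et al. (2024). Here the projections remove the estimation error in $\hat\beta_i$ from every cell except the one in which the stock exits.

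To understand the window length, take one factor and no regressors. Consider the expected product of $h_tR_{i,t}$ with the sum of $h_sR_{i,s}$ over the preceding $\ell$ dates. The factor contributes about $\rho\ell$. Exit removes a fraction $p\ell$ of the stocks, whose accumulated errors have size $\sqrt\ell$. It can therefore shift the product by about $\sqrt\rho\,p\,\ell^{3/2}$. The factor prevails as long as $\ell\ll\rho/p^2$.

We are left with about $T\ell$ covariances of size $\rho$ and unknown sign, each measured with error $n^{-1/2}$. They are jointly visible when $n\rho^2\sqrt{T\ell}\to\infty$. The constraints $\ell\le T$, $\ell\le\rho/p^2$ and $\ell\ge1$ produce the three terms of (2).

## 4 Concealing an omitted factor

The next result shows that no use of longer lags, nonlinear statistics or exit dates improves on this rate.

**Proposition 2.** *Let Assumption 3 hold and $0<\rho=o(\rho_{n,T})$. For any regressors satisfying Assumption A.3, there are*

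- *an economy in $\mathcal M_1$ with i.i.d. errors and exit dates independent of returns, and*
- *a mixture of one-factor economies in $\mathcal M_2(\rho)$ with i.i.d. errors,*

*whose laws for the observed panel have total variation distance tending to zero. If $n=O(T^{7/2})$, the errors can be Gaussian in both. If $\rho\le p^2/16$, the two laws can be made identical, with non-Gaussian errors.*

Hence, for every selection rule, the two worst-case error probabilities sum to at least $1-o(1)$. Under the conditions of Proposition 1, $\rho_{n,T}$ is the exact order of the detection boundary, with no logarithmic gap. For $p$ of order $1/T$ and $n=O(T^{8/3})$, it is
$$n^{-2/5}\,T^{-3/5}.$$
The second term of (2) exceeds the first as soon as $pT>(T/n)^{1/4}$. The loss of a vanishing fraction of the stocks can thus change the rate. For $d\ge1$ and $n/T^{8/3}\to\infty$, the lower bound remains valid, but we do not claim that it is sharp.

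We now describe the construction. Let $\beta_i=0$, $a=\sqrt\rho$ and $\theta_i=a\sigma_i$, where the $\sigma_i$ and $h_t$ are independent random signs. The errors are i.i.d. with a positive symmetric density $f$. Put
$$f_0(z)=\frac{f(z-a)+f(z+a)}2,\qquad\lambda(z)=\frac12\log\frac{f(z-a)}{f(z+a)}.$$
Let $\Psi$ be an odd function with $|\Psi(x)-x|\le p/4$. For a given stock, write $z_t=h_tR_{i,t}$ and define a score by
$$\zeta_1=0,\qquad\tilde\zeta_t=\zeta_t+\lambda(z_t),\qquad\zeta_{t+1}=\Psi(\tilde\zeta_t).\tag{5}$$
A stock listed at date $t$ remains listed at date $t+1$ with probability
$$q_t=\Big(1-\frac p2\Big)\frac{1+\sigma_i\tanh\zeta_{t+1}}{1+\sigma_i\tanh\tilde\zeta_t}.\tag{6}$$
The rule uses nothing dated after $t$.

Among survivors with a given history, $2\zeta_t$ is the log odds of a positive loading. Each return updates these odds by Bayes' rule, and selective exit then pulls them back toward zero. Once we average over the unobserved loading, the hazard is exactly $p/2$ after every history. The exit dates therefore look completely random.

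Steering the score is a bounded-velocity control problem, as in Beneš, Shepp and Witsenhausen (1980). Linear feedback would violate the hazard bound at large scores. We instead use a map $\Psi$ that is linear after a hyperbolic sine transformation. It respects the bound and still forgets the past at a geometric rate.

## 5 Other exit rules

Assumption 1(ii) excludes rules that delist a stock for sure when its price hits a barrier. Without regressors, allowing such rules costs at most a logarithm.

**Proposition 3.** *Let $d=0$, $T\to\infty$ and $n/(T\log T)\to\infty$. Replace Assumption 1(ii) by $P(T_i=T\mid H)\ge1/M$, and suppose that $E[e^{xu_{i,t}}\mid\mathcal F_{i,t-1},I_{i,t}]\le e^{Mx^2}$ for all real $x$. Then conclusions (a) and (b) of Proposition 1 hold with $p=\sqrt{\log T}/T$ in (2) and (3).*

The Gaussian economies of Proposition 2 with $p=1/T$ belong to this class. For $n=T^\gamma$ with $1<\gamma\le7/2$, the critical exponent is therefore still $c=(2\gamma+3)/10$.

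The absence of foresight is essential. Without it, we cannot pass the threshold $c=1/2$ of GOS.

**Proposition 4.** *Let $R_{i,t}=\sqrt\rho\,\sigma_ih_t+u_{i,t}$, with independent random signs $\sigma_i,h_t$ and independent $N(0,1)$ errors. For every $\rho>0$, $n$ and $T$, there is an exit rule $T_i\in\{0,\dots,T\}$ that depends on the whole path of $h_tR_{i,t}$ and has the following property. The observed panel has exactly the law of i.i.d. $N(0,1)$ returns cut at independent dates with $P(T_i\ge t)=e^{-\rho t/2}$.*

For $\rho=O(1/T)$, a nonvanishing fraction of the stocks survives, and the factor leaves no trace in any cross-section, however large. Molenberghs et al. (2008) show that nonignorable missingness always has an observationally equivalent ignorable counterpart. In Proposition 4, that counterpart is white noise with exogenous exit.

## Appendix 1 Regularity conditions

**Assumption A.1.** *The stocks are partitioned into known blocks of at most $M$ stocks. Given $H$, the errors and exit dates are independent across blocks.*

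**Assumption A.2.** *$E[u_{i,t}^4\mid\mathcal F_{i,t-1},I_{i,t}]\le M$ for all $i$ and $t$.*

**Assumption A.3.** *If $d\ge1$, then $\|x_{i,t}\|\le M$ and the smallest eigenvalue of $\sum_{t\le T_0}x_{i,t}x_{i,t}'$ is at least $T/M$, for all $i$ and $t$.*

Assumption A.1 leaves dependence within blocks unrestricted. Together with Assumption 1(i), it is narrower than the high-level dependence conditions of GOS. This matters only for the upper bounds, since a lower bound carries over to any larger class. Assumption A.2 permits unknown conditional heteroskedasticity across stocks and dates.

## Appendix 2 Proofs

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. Constants $C$ depend only on $M$, $d$, $m$ and the constants in the stated growth conditions. We use the following known facts.

(i) For martingale differences $D_t$, we have $\|\sum_tD_t\|_4^2\le C\sum_t\|D_t\|_4^2$. This follows from Burkholder (1973) and Minkowski's inequality.

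(ii) Let $X$ be a centered function of independent signs that changes by at most $c_s$ when sign $s$ is flipped. Then $Ee^{xX}\le e^{x^2\varsigma^2/2}$ for all $x$, with $\varsigma^2=\sum_sc_s^2/4$. This is the bounded differences inequality (Boucheron, Lugosi and Massart (2013), Section 6.1).

(iii) If $Ee^{xX}\le e^{x^2\varsigma^2/2}$ for all $x$, then $Ee^{bX^2}\le(1-2b\varsigma^2)^{-1/2}$ for $0\le2b\varsigma^2<1$. Moreover, $E[|X|\mathbf 1_{\mathcal E}]\le C\varsigma\pi\sqrt{\log(e/\pi)}$ for any event $\mathcal E$ of probability at most $\pi$. The first bound follows by averaging over a Gaussian $x$, and the second by Jensen's inequality.

### A.2.1 Proof of Proposition 1

We first record that
$$\ell\to\infty,\qquad p^2\ell\le\omega\rho_{n,T},\qquad p\ell\le\omega^{-1/2},\qquad\frac{\sqrt{T\ell}}n+p^2\mathbf 1\{d\ge1\}\le C\rho_{n,T}^2T\ell.\tag{7}$$
The first three claims follow from (3), $\rho_{n,T}\ge p^2$ and $(p\ell)^2\le\omega\rho_{n,T}T\le1/\omega$.

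For the last claim, use $\ell\ge C^{-1}\min\{\rho_{n,T}/p^2,T\}$. The first two terms of (2) give $n^2\rho_{n,T}^4T\ell\ge C^{-1}$, which bounds $\sqrt{T\ell}/n$. If $n=O(T^{8/3})$, then $\rho_{n,T}\ge C^{-1}p^{2/5}T^{-19/15}$. Since $p\le M/T$, we get $\rho_{n,T}^3T\ge p^4/C$ and $\rho_{n,T}T\ge p/C$. These two inequalities bound $p^2$.

Expectations in this proof and in Lemmas 1–3 are conditional on $H$. Put $\mu=\|n^{-1}\sum_iEA_i\|^2$.

**Lemma 1.** *In every economy, $E(V'A_i)^2\le C(1+\rho T)^2$ for all unit vectors $V$.*

**Lemma 2.** *Under $\mathcal M_1$, $\mu\le Cp^2\mathbf 1\{d\ge1\}$.*

**Lemma 3.** *Uniformly over $\mathcal M_2(\omega^2\rho_{n,T})$, we have $\mu\ge\rho^2T\ell/C$ with probability tending to one.*

Let $U=\xi+g(n,T)=n^{-2}\sum_{B\ne\tilde B}A_B'A_{\tilde B}$. The vectors $A_B$ are independent and have dimension at most $CT\ell$. By Lemma 1, the eigenvalues of $E[A_BA_B']$ are at most $\Gamma=C(1+\rho T)^2$. Hence
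$$|EU-\mu|=n^{-2}\sum_B\|EA_B\|^2\le\Gamma/n.$$
Expand $U-EU$ in the centered vectors $A_B-EA_B$. The linear part has variance at most $8\Gamma\mu/n+8\Gamma^2/n^3$. The quadratic part has variance
$$2n^{-4}\sum_{B\ne\tilde B}\operatorname{tr}\big(\operatorname{Var}A_B\operatorname{Var}A_{\tilde B}\big)\le C\Gamma^2T\ell/n^2.$$
Therefore
$$\|U-\mu\|_2\le C(\sqrt{\mu\epsilon}+\epsilon),\qquad\epsilon=(1+\rho T)^2\sqrt{T\ell}/n.\tag{8}$$

**a)** Under $\mathcal M_1$, Lemma 2 and (7) give $\mu+\epsilon\le Cg(n,T)/\omega$. By (8), $U=o_p(g(n,T))$ uniformly.

**b)** On the event of Lemma 3, $\mu\ge\omega^3g(n,T)/C$. Both $1/\rho$ and $T$ are at most $1/(\omega^2\rho_{n,T})$, so (7) gives
$$\frac\epsilon\mu\le\frac{C(1/\rho+T)^2}{n\sqrt{T\ell}}\le\frac C{\omega^4}.$$
By (8), $U/\mu\to1$ in probability uniformly, and the claim follows. ∎

### A.2.2 Proof of Proposition 2

The derivative of $\log(1\pm\tanh x)$ is at most 2 in absolute value. Thus (6) satisfies
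$$1-p\le(1-p/2)e^{-p/2}\le q_t\le(1-p/2)e^{p/2}\le1.$$
We take $f$ to be standard normal or $f(u)=e^{-|u|}/2$. For each choice of the signs $\sigma_i$, the construction is then an economy in $\mathcal M_2(\rho)$.

Let $E_0$ denote expectation when $z_1,\dots,z_T$ are i.i.d. with density $f_0$. Define
$$v_t=\tanh\lambda(z_t),\qquad L_t=\prod_{s\le t}(1+v_s\tanh\zeta_s),\qquad\psi_t=L_{t-1}\tanh\zeta_t.$$
Since $v_t$ is symmetric, $L_t=1+\sum_{s\le t}\psi_sv_s$ is a positive martingale under $E_0$.

**Lemma 4.** *Given $H$, and after averaging over $\sigma_i$, the record $(T_i,z_1,\dots,z_{T_i})$ has the law of a path with density $L_T\prod_tf_0(z_t)$, cut at an independent date with constant hazard $p/2$.*

Our null economy has i.i.d. errors with density $f_0$ and independent exit with hazard $p/2$.

Let $\rho_1$ and $\rho_2$ be the first two terms of (2). For $p>0$, we have $p^2/\rho_2=(p^4n\sqrt T)^{2/5}$. If $n=O(T^{7/2})$, fix $C_0\ge1$ larger than the supremum of this ratio. Otherwise put $C_0=1$. For each $(n,T)$, we choose the construction according to the largest of $p^2/C_0$, $\rho_1$ and $\rho_2$. The first case does not occur when $n=O(T^{7/2})$.

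**a) The term $p^2/C_0$ is largest.** Eventually $\rho\le p^2/16$. Whenever this inequality holds, take $f(u)=e^{-|u|}/2$, so that $|\lambda|\le a\le p/4$, and take $\Psi(x)=\operatorname{sign}(x)(|x|-p/4)_+$. Then $\zeta_t=0$ and $L_t=1$ for all $t$. By Lemma 4, the two observed laws coincide.

In the other two cases $f$ is standard normal, so that $\lambda(z)=az$ and $\nu:=E_0v_t^2\le2\rho$. Cutting paths at independent dates cannot increase total variation distance. It therefore suffices to bound the $\chi^2$ divergence of the uncut mixture from the uncut null. We use the second moment method (Ingster and Suslina (2003)). Let $r$ be a vector of independent signs, and let $\odot$ denote the entrywise product. By symmetry of $f_0$,
$$1+\chi^2=E_r[K(r)^n],\qquad K(r)=E_0[L_T(z)L_T(r\odot z)].\tag{9}$$

**b) The term $\rho_1$ is largest.** Take $\Psi(x)=x$. Exit is then independent of returns, and $L_T=\frac12\sum_{\sigma=\pm1}\prod_t(1+\sigma v_t)$. Hence
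$$K(r)=\frac12\sum_{\sigma=\pm1}\prod_t(1+\sigma\nu r_t)\le\cosh\Big(\nu\sum_tr_t\Big)\le\exp\Big\{\frac{\nu^2}2\Big(\sum_tr_t\Big)^2\Big\}.$$
By fact (iii), $1+\chi^2\le(1-nT\nu^2)^{-1/2}\to1$.

**c) The term $\rho_2$ is largest.** In this part, set
$$\ell=\frac{256\,C_0\rho_2}{p^2},\qquad\kappa=4\sqrt{\rho\ell},\qquad\Psi(x)=\kappa\operatorname{arsinh}\big(e^{-1/\ell}\sinh(x/\kappa)\big).$$
Since $n^2T\rho_2^5=p^2$ and $\rho_2\ge\max\{\rho_1,p^2/C_0\}$, we have
$$1\le\ell\le256\,C_0T,\qquad n^2\rho^4T\ell=256\,C_0(\rho/\rho_2)^4\to0.\tag{10}$$
Eventually $\rho T\le1$, $\rho\ell\le1$ and $\rho\le\rho_2$. The map $\Psi$ is the flow of $\dot x=-\kappa\tanh(x/\kappa)$ over time $1/\ell$. Thus $|\Psi(x)-x|\le\kappa/\ell\le p/4$, as required.

Let $F_s$ be the operator that changes the sign of $z_s$ in a function of $z$.

**Lemma 5.** *For this $\Psi$ and all $s<t$,*
$$E_0(\psi_t-F_s\psi_t)^2\le C\rho\big(e^{-(t-s)/\ell}+\rho\ell\big).$$

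Orthogonality of martingale differences gives
$$K(r)=1+\sum_tr_tG_t(r),\qquad G_t(r)=\nu E_0[\psi_t(z)\psi_t(r\odot z)].$$
The function $G_t$ depends only on $r_1,\dots,r_{t-1}$. Under $z\mapsto-z$, the score $\zeta_t$ is odd and $L_t$ is even. Hence $\psi_t$ and $G_t$ are odd, and $E_rG_t=0$.

Sign changes are commuting self-adjoint isometries of $L^2$ under $E_0$, and $(1-F_s)^2=2(1-F_s)$. Flipping $r_s$ therefore changes $G_t$ by at most $\frac\nu2E_0(\psi_t-F_s\psi_t)^2$. By Lemma 5, fact (ii) applies to $G_t$ with
$$\varsigma^2\le C\rho^4(\ell+T\rho^2\ell^2)\le C\rho^4\ell.$$

The partial products of $\exp(2nr_tG_t-2n^2G_t^2)$ form a supermartingale. We use $0\le K\le\exp(\sum_tr_tG_t)$, then the Cauchy–Schwarz inequality, Jensen's inequality and fact (iii):
$$E_r[K^n]\le\Big(E_re^{2n^2\sum_tG_t^2}\Big)^{1/2}\le\Big(\frac1T\sum_tE_re^{2n^2TG_t^2}\Big)^{1/2}\le(1-Cn^2\rho^4T\ell)^{-1/4}.$$
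By (9) and (10), $\chi^2\to0$.

**d) Gaussian null.** In cases b) and c), put $\varrho=\rho/(1+\rho)$. Gaussian integration gives
$$1+\chi^2\big(f_0\,\|\,N(0,1+\rho)\big)=\frac{e^{-\varrho^2/(1-\varrho^2)}}{\sqrt{1-\varrho^2}}\cosh\frac\varrho{1-\varrho^2}=1+O(\rho^4).$$
In both cases $nT\rho^4\to0$. Replacing $f_0$ by $N(0,1+\rho)$ in the null economy thus changes its law by $o(1)$ in total variation. ∎

### A.2.3 Proof of Proposition 3

With $p=\sqrt{\log T}/T$, we still have $\rho_{n,T}=o(1/T)$, and (7) holds because $d=0$. For $d=0$, the proofs of Lemmas 1 and 2 do not use the hazard bound. The proof of Lemma 3 uses it for a lower bound on survival, which we now assume, and for the two estimates in (13) below.

Let $\pi_w$ be the probability that $T_i$ falls in window $w$. The coordinates of the martingale $N_k$ in that proof satisfy the hypothesis of fact (iii) with $\varsigma^2\le C\ell$. Therefore (13) holds with $p\ell$ replaced by $\pi_w\sqrt{\log(e/\pi_w)}$. This function of $\pi_w$ is increasing and concave on $[0,1]$, and $\sum_w\pi_w\le1$. Its average over windows is thus at most $W^{-1}\sqrt{\log(eW)}\le Cp\ell$. Only this average enters Lemma 3, so the proof of Proposition 1 applies. ∎

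### A.2.4 Proof of Proposition 4

Condition on $H$ and put $z_t=h_tR_{i,t}$. Let $w_t=e^{-\rho t/2}$ for $0\le t\le T$, and $w_{T+1}=0$. Relative to the standard normal law, $(z_1,\dots,z_t)$ has density
$$\Lambda_t=w_t\cosh\Big(\sqrt\rho\sum_{s\le t}z_s\Big)\ge w_t.$$
Go through $t=T,T-1,\dots,0$. If $T_i$ has not yet been assigned, set $T_i=t$ with probability
$$\frac{w_t-w_{t+1}}{\Lambda_t-w_{t+1}}\in(0,1].$$
At $t=0$ this probability is one.

We claim that $(z_1,\dots,z_t)$ has density $\Lambda_t-w_{t+1}$ on the event $\{T_i\le t\}$. This holds for $t=T$. If it holds for $t$, the density is $w_t-w_{t+1}$ on $\{T_i=t\}$ and $\Lambda_t-w_t$ on $\{T_i<t\}$. Integrating out $z_t$ gives the claim for $t-1$.

The density on $\{T_i=t\}$ is therefore the constant $w_t-w_{t+1}$. Multiplying by the signs $h_t$ preserves the normal law, and the stocks are independent given $H$. ∎

### A.2.5 Proof of Lemma 1

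We drop the index $i$. We define $\hat\beta$ from the returns (1) even when the stock exits before $T_0$, which does not alter $y_k$. Put $\Delta=\sqrt\rho+\|\hat\beta-\beta\|$. It is $\mathcal F_{T_0}$-measurable. By Assumptions 2, A.2, A.3 and fact (i),
$$\|\Delta\|_4\le C(\sqrt\rho+T^{-1/2}).$$

Let $H_k$ collect the rows of $H$ in cell $k$. Let $J_k$ indicate that the stock is listed at the first date of that cell. Let $\mathcal E_k$ be the event that $T_i$ is a date of cell $k$ other than its last. Since $\Pi_k$ annihilates the regressors,
$$y_k=e_k+J_ks_k+b_k,\qquad e_k=\Pi_k(I_tu_t)_{t\in k},\qquad s_k=\Pi_kH_k\theta,\qquad\|b_k\|\le C\Delta\mathbf 1_{\mathcal E_k}.\tag{11}$$
If $d=0$, then $b_k=0$. Given the past before cell $k$, the vector $e_k$ has mean zero and variance at most $C$ times the identity, and $\mathcal E_k$ has probability at most $dp$.

Stack (11) over cells as $y=e+\eta$. At most one $\mathcal E_k$ occurs, so $\|\eta\|\le\bar\eta:=C(\sqrt{\rho T}+\Delta)$. Write $V'A=y'\mathsf Vy$, where the matrix $\mathsf V$ is strictly upper triangular by cells and $\|\mathsf V\|=1$. We have
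$$E\big[\|\mathsf Ve\|^2+\|\mathsf V'e\|^2\,\big|\,\mathcal F_{T_0}\big]\le C.$$
The term $e'\mathsf Ve$ is a sum of martingale differences over the later cell. Its second moment is at most $CE\|\mathsf V'e\|^2\le C$. The two cross terms have second moments at most $CE\bar\eta^2$, and $E(\eta'\mathsf V\eta)^2\le E\bar\eta^4$. These bounds sum to at most $C(1+\rho T)^2$. ∎

### A.2.6 Proof of Lemma 2

Let $y_{<k}$ stack the cells that precede $k$ in its window. Under $\mathcal M_1$, (11) gives $E[y_{<k}y_k']=E[y_{<k}b_k']$, which vanishes if $d=0$. Otherwise, for a unit vector $v$, conditioning on the past before cell $k$ yields
$$\|E[(v'y_{<k})b_k]\|\le Cp\,\|\Delta\|_2\,\|v'y_{<k}\|_2\le CpT^{-1/2}.$$
The matrix $E[y_{<k}y_k']$ has $d+1$ columns, so its squared norm is at most $Cp^2/T$. Summing over at most $T$ cells gives $\|EA_i\|^2\le Cp^2$ for every stock. ∎

### A.2.7 Proof of Lemma 3

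Let $V$ stack the entries of $H_jH_k'$ in the same order as $A_i$. Then $\|V\|^2\le CT\ell$, so it suffices to prove
$$\frac1n\sum_iE[V'A_i]\ge\rho T\ell/C.$$

Fix a stock and a window $w$. With sums over the cells $j<k$ of that window, put
$$\phi_k=H_k's_k,\qquad\Phi_k=\sum_{j<k}\phi_j,\qquad N_k=\sum_{j<k}H_j'e_j.$$
We have $\|\phi_k\|\le C\sqrt\rho$, $\|\Phi_k\|\le C\ell\sqrt\rho$ and $E\|N_k\|^2\le C\ell$. If $J_k=0$, then $y_k=0$. If $J_k=1$, then $\sum_{j<k}H_j'y_j=\Phi_k+N_k$. By (11), the pairs whose later cell is $k$ contribute to $E[V'A_i]$ the amount
$$E[J_k]\,\Phi_k'\phi_k+E[J_kN_k]'\phi_k+E[(\Phi_k+N_k)'H_k'b_k].\tag{12}$$

Let $t_0$ and $t_1$ be the first dates of the window and of cell $k$. Put $\alpha_{i,w}=P(T_i\ge t_0)\ge(1-p)^T\ge1/C$. We claim that
$$|E[J_k]-\alpha_{i,w}|\le Cp\ell,\qquad\|E[J_kN_k]\|\le Cp\ell\sqrt\ell.\tag{13}$$
The first bound is immediate from Assumption 1(ii). For the second, note that $N_k$ is a sum of the terms $I_tu_t$, $t_0\le t<t_1$, with bounded nonrandom coefficients. Let $N^{(t)}$ be its partial sum through date $t$. The sum has mean zero and is frozen after exit. Hence
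$$E[J_kN_k]=-E[N_k\mathbf 1\{t_0\le T_i<t_1\}]=-\sum_{t_0\le t<t_1}E[N^{(t)}\mathbf 1\{T_i=t\}].$$
By Assumption 1(ii), each summand has norm at most $pE\|N^{(t)}\|\le Cp\sqrt\ell$. This proves (13).

The last term of (12) vanishes if $d=0$. Otherwise it is at most $Cp(\sqrt\rho+T^{-1/2})(\ell\sqrt\rho+\sqrt\ell)$ in absolute value. Thus (12) differs from $\alpha_{i,w}\Phi_k'\phi_k$ by at most
$$C\rho\ell\Big(p\ell+p\sqrt{\ell/\rho}+\frac{p\,\mathbf 1\{d\ge1\}}{\rho\sqrt{T\ell}}\Big).$$
By (7) and $\rho\ge\omega^2\rho_{n,T}$, this is $o(\rho\ell)$ uniformly. Summing over cells and averaging over stocks gives a total error $o(\rho T\ell)$.

It remains to bound the main term. Put $S_{i,w}=\sum_{k\in w}\|s_{i,k}\|^2=\theta_i'\sum_{k\in w}\phi_{i,k}$. By Assumption 2,
$$\sum_{k\in w}\Phi_k'\phi_k=\frac12\Big\|\sum_{k\in w}\phi_k\Big\|^2-\frac12\sum_{k\in w}\|\phi_k\|^2\ge\frac{S_{i,w}^2}{2M\rho}-C\rho\ell.$$
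As functions of $H$, the variables $n^{-1}\sum_i\|s_{i,k}\|^2$ are independent across cells and bounded by $C\rho$. Their means are $n^{-1}\sum_i\operatorname{tr}(\Pi_{i,k})\|\theta_i\|^2\ge\rho$. By Chebyshev's inequality, $n^{-1}\sum_{i,w}S_{i,w}\ge W\ell\rho/2$ with probability tending to one. On that event, Jensen's inequality gives $n^{-1}\sum_{i,w}S_{i,w}^2\ge W\ell^2\rho^2/4$. Hence
$$\frac1n\sum_iE[V'A_i]\ge\frac{\rho T\ell}C-C\rho T-o(\rho T\ell),$$
and the claim follows from $\ell\to\infty$. ∎

### A.2.8 Proof of Lemma 4

Given $\sigma_i=\sigma$, the $z_t$ are i.i.d. with density $f(z-a\sigma)=f_0(z)(1+\sigma\tanh\lambda(z))$. The addition formula for $\tanh$ reads
$$(1+\sigma\tanh\zeta_t)(1+\sigma v_t)=(1+v_t\tanh\zeta_t)(1+\sigma\tanh\tilde\zeta_t).$$
By induction using (6), the density of $(\sigma,z_1,\dots,z_t)$ relative to $\prod_{s\le t}f_0(z_s)$ is
$$\tfrac12(1+\sigma\tanh\tilde\zeta_t)(1-p/2)^{t-1}L_t\quad\text{on }\{T_i\ge t\},$$
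and, for $t<T$,
$$\tfrac12(1+\sigma\tanh\zeta_{t+1})(1-p/2)^tL_t\quad\text{on }\{T_i>t\}.$$
Sum over $\sigma$ and subtract. The density on $\{T_i=t\}$ is $(p/2)(1-p/2)^{t-1}L_t$ for $t<T$, and $(1-p/2)^{T-1}L_T$ for $t=T$. Since $L_t$ is a martingale, this is the stated law. ∎

### A.2.9 Proof of Lemma 5

All norms are taken under $E_0$. Since $\rho\le1$, we have $E_0e^{xz_t}\le e^{x^2}$. Put $\eta_t=az_t/\kappa=z_t/(4\sqrt\ell)$. Recursion (5) becomes
$$\sinh(\zeta_{t+1}/\kappa)=e^{-1/\ell}\sinh(\zeta_t/\kappa+\eta_t).$$
For real $x$, the ratio $Q_t(x)=\cosh(x+\eta_t)/\cosh x$ is a convex combination of $e^{\eta_t}$ and $e^{-\eta_t}$. Hence
$$\|Q_t(x)\|_8\le\|e^{\eta_t}\|_8\le e^{1/(2\ell)}.\tag{14}$$
The same bound holds conditionally when $x$ depends on $z_1,\dots,z_{t-1}$.

**1) Size of the score.** Let $c_t=\cosh(\zeta_t/\kappa)$. Then
$$c_{t+1}^2=1-e^{-2/\ell}+e^{-2/\ell}c_t^2\,Q_t(\zeta_t/\kappa)^2.$$
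By (14), $\|c_{t+1}^2\|_4\le1-e^{-2/\ell}+e^{-1/\ell}\|c_t^2\|_4$. Since $c_1=1$, induction gives $\|c_t^2\|_4\le2$. As $|x|\le\cosh x$,
$$\|\zeta_t\|_8\le C\sqrt{\rho\ell}.\tag{15}$$

**2) Forgetting.** Mark with a circle the quantities computed after flipping $z_s$. Let $D_t=\sinh(\zeta_t/\kappa)-\sinh(\zeta_t^\circ/\kappa)$. We have $|D_{s+1}|\le2c_s|\sinh\eta_s|$, so $\|D_{s+1}\|_8\le C/\sqrt\ell$. For $t>s$, the identity $\sinh(x+y)-\sinh(x-y)=2\cosh x\sinh y$ gives
$$D_{t+1}=e^{-1/\ell}\,Q_t\Big(\frac{\zeta_t+\zeta_t^\circ}{2\kappa}\Big)D_t.$$
By (14), $\|D_{t+1}\|_8\le e^{-1/(2\ell)}\|D_t\|_8$. Since $|\zeta_t-\zeta_t^\circ|\le\kappa|D_t|$,
$$\|\zeta_t-\zeta_t^\circ\|_8\le C\sqrt\rho\,e^{-(t-s)/(2\ell)}.\tag{16}$$

**3) The likelihood ratio.** For $|b|\le1$, we have $E_0(1+bv_t)^8\le E_0\cosh(8az_t)\le e^{64\rho}$. Thus $\|L_t\|_8=\|L_t^\circ\|_8\le e^{8\rho T}\le C$. Together with (16), this gives
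$$\|\psi_j-\psi_j^\circ\|_4\le\|L_{j-1}-L_{j-1}^\circ\|_4+C\sqrt\rho.$$
For $t\ge s$,
$$L_t-L_t^\circ=2\psi_sv_s+\sum_{s<j\le t}(\psi_j-\psi_j^\circ)v_j,\qquad\|v_j\|_4\le C\sqrt\rho.$$
By fact (i) and $\rho T\le1$,
$$\|L_t-L_t^\circ\|_4^2\le C\rho+C\rho\sum_{s\le j<t}\|L_j-L_j^\circ\|_4^2.$$
The discrete Gronwall inequality yields $\|L_t-L_t^\circ\|_4\le C\sqrt\rho$.

**4) Conclusion.** By Hölder's inequality, (15) and (16),
$$\|\psi_t-\psi_t^\circ\|_2\le\|L_{t-1}-L_{t-1}^\circ\|_4\|\zeta_t\|_4+\|L_{t-1}^\circ\|_4\|\zeta_t-\zeta_t^\circ\|_4\le C\sqrt\rho\,\big(\sqrt{\rho\ell}+e^{-(t-s)/(2\ell)}\big).$$
Squaring proves the lemma. ∎
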